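# For incoherent signals and a fixed external field, higher moments widen the square root bottleneck of unweighted $\ell_1$ minimization but never remove it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cosse studied the recovery of an incoherent $k$-sparse vector $x_0\in\mathbb S^{n-1}$ from $m$ Gaussian measurements whose linear and quadratic parts have strengths $\lambda$ and $1-\lambda$. His program minimizes the $\ell_1$ norm of the pseudo-moments of order at most two. We determine, within a factor $\log n$, what is gained by using all pseudo-moments of order at most $2d$, for every $d$. For incoherent $x_0$, fixed $\lambda\in(0,1)$, large $k$ and $n\ge k^2$, order $k^2/\min\{d,\sqrt k\}$ measurements are necessary, and $\log n$ times as many suffice for exact recovery. The bottleneck $k\lesssim m^{1/2}$ thus moves to $k\lesssim m^{2/3}$ and stops there. Weighting the moments by their degree extends the rate $k^2/d$ to levels $d$ proportional to $k$, and in that range no weighting by degree does better. We also obtain the dependence on $1-\lambda$. The lower bounds are unconditional and hold even for the exact convex hull of the real solution set. They come from a measure on exact solutions under which two replicas are nearly orthogonal.

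## 1 Introduction

### 1.1 Moments, linear terms and the square root bottleneck

A $k$-sparse vector can be recovered by $\ell_1$ minimization from about $k\log n$ Gaussian linear measurements. For quadratic measurements, the usual lifted programs need about $\min\{k^2,n\}$, as shown by Li and Voroninski [3] and by Oymak et al. [4]. This is the square root bottleneck. Cosse [1] proposed to weaken it with linear terms, by analogy with the external field of a spin glass. In his model one observes
$$b_i=q_i(x_0),\qquad q_i(x)=2\lambda\langle c_i,x\rangle+(1-\lambda)\langle A_i,xx^T\rangle,\qquad i=1,\dots,m,$$
where all entries of $c_i\in\mathbb R^n$ and $A_i\in\mathbb R^{n\times n}$ are independent standard Gaussians. His main theorem states that a semidefinite program, $\mathsf{SDP}_2$, recovers an incoherent unit vector $x_0$ when $m\gtrsim k^2(1-\lambda)^2/\lambda^2$ and $\lambda\gtrsim k^{-1/2}$, up to logarithms. For a fixed $\lambda<1$ this is still quadratic in $k$. The sequel [2] gives evidence of hardness for $\lambda=0$.

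The program $\mathsf{SDP}_2$ is the first level of Lasserre's hierarchy [5], with an $\ell_1$ objective. The natural way to strengthen it is to use moments of higher order. Penalties of this kind were proposed for polynomial systems by Ohlsson et al. [6] and by Lauer and Ohlsson [7]. As the level grows, the feasible set converges to the moments of probability measures on the real solutions, so the loss from dropping the rank constraint disappears. *Does the bottleneck disappear with it, and how many measurements does each level need?*

We use multi-index notation. For $d\ge1$, call a linear functional $L$ on polynomials of degree at most $2d$ *feasible* if $L(1)=1$, if $L(f^2)\ge0$ whenever $\deg f\le d$, and if
$$L\big((\|x\|_2^2-1)f\big)=L\big((q_i-b_i)f\big)=0\qquad(i\le m,\ \deg f\le 2d-2).$$
Call $L$ *genuine* if it is integration against a probability measure on
$$\mathcal V=\{x\in\mathbb S^{n-1}:q_i(x)=b_i\text{ for all }i\}.$$
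Genuine functionals are feasible. For a weight $\rho\ge1$, let $\mathsf{SDP}(d,\rho)$ be the program
$$\text{minimize}\quad \Phi(L)=\sum_{|\alpha|\le 2d}\rho^{|\alpha|}\,|L(x^\alpha)|\quad\text{over feasible }L. \tag{1}$$
The unweighted case is $\rho=1$. When $d=\rho=1$, the moment matrix $X$ of $L$ satisfies $\|X\|_{\ell_1}=2\Phi(L)-2$. Hence $\mathsf{SDP}(1,1)$ is exactly Cosse's $\mathsf{SDP}_2$.

### 1.2 Main results

Throughout, $n\ge2k$, and $x_0$ is a fixed unit vector with support $S$ of size $k$. We assume the incoherence condition
$$\|x_0\|_\infty\le\mu/\sqrt k$$
for a constant $\mu\ge1$. It implies $\|x_0\|_1\ge\sqrt k/\mu$. The program is governed by the *effective level*
$$d_*=\min\{d,\rho\sqrt k\}.$$

**Theorem 1.** *For every $\mu\ge1$ and $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $d\ge1$, $1\le\rho\le c\sqrt k$, $\lambda\in[0,1)$ and*
$$1\le m\le c\,(1-\lambda)^2\min\{n,\ k^2/d_*\}.$$
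*With probability at least $1-\varepsilon$, every minimizer of $\mathsf{SDP}(d,\rho)$ satisfies $L(\langle x,x_0\rangle^2)\le\varepsilon$.*

*This remains true if the minimum is taken over genuine functionals only, and if the weights $\rho^{|\alpha|}$ are replaced by any $w_\alpha\in[\rho^{|\alpha|},(2\rho)^{|\alpha|}]$.*

With $\rho=1$, the last clause covers the entrywise $\ell_1$ norm of the level-$d$ moment matrix. The next theorem shows that the bound is attained.

**Theorem 2.** *For every $\mu\ge1$ and $\lambda_0>0$ there is $C$ with the following property. Let $d\ge1$, $1\le\rho\le\sqrt k/(2\mu)$, $\lambda\in[\lambda_0,1]$ and*
$$m\ge C\Big(k\log n+(1-\lambda)^2\min\big\{n,\ k^2\log n/d_*\big\}\Big).$$
*With probability at least $1-C/n$, evaluation at $x_0$ is the unique minimizer of $\mathsf{SDP}(d,\rho)$.*

Suppose that $n\ge k^2$ and $\lambda\ge\lambda_0$. Up to logarithms, the two theorems give the following table.

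| Program | Measurements at fixed $\lambda<1$ | $m\approx k$ suffices exactly when |
|---|---|---|
| fixed $d$, including [1] | $k^2$ | $1-\lambda\lesssim k^{-1/2}$ |
| $\rho=1$, $d\le\sqrt k$ | $k^2/d$ | $1-\lambda\lesssim (d/k)^{1/2}$ |
| $\rho=1$, any $d\ge\sqrt k$ | $k^{3/2}$ | $1-\lambda\lesssim k^{-1/4}$ |
| $\rho=c\sqrt k$, $d\le ck$ | $k^2/d$ | $1-\lambda\lesssim (d/k)^{1/2}$ |

The last row cannot be improved by other weightings of the degrees. Call nonnegative weights $(w_\alpha)_{1\le|\alpha|\le2d}$ *admissible* if there are $\omega_1,\dots,\omega_{2d}$, not all zero, such that $w_\alpha\le\omega_{|\alpha|}$, with equality whenever $x^\alpha$ is square-free. Nonzero weights that depend only on the degree are admissible. So are the weights given by the entrywise $\ell_1$ norms of the moment tensors.

**Theorem 3.** *For every $\mu\ge1$ and $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $1\le d\le ck$, $\lambda\in[0,1)$ and $1\le m\le c(1-\lambda)^2\min\{n,k^2/d\}$. With probability at least $1-\varepsilon$, there is a single genuine $L$ such that, for all admissible weights,*
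$$\sum_\alpha w_\alpha|L(x^\alpha)|<\sum_\alpha w_\alpha|x_0^\alpha|.$$

The lower bounds of [3, 4] concern the first level and purely quadratic measurements. The closest results for higher levels concern sparse PCA. There, a trade-off of the form $k^2/d$ in time $n^{O(d)}$ is achieved by enumeration [8] and by sum-of-squares certificates with support indicator variables [9]. Lower bounds are known for the basic relaxation [10], for degree four [11], and for polynomial degree with a polynomial loss in the threshold [12, 13]. The higher-degree bounds use pseudo-distributions. Theorems 1 and 3 use probability measures on exact solutions, which is why they can cover all levels without a polynomial loss.

Our results have three limits. A factor $\log n$ separates the bounds. Theorem 2 needs $\lambda$ bounded away from zero. Finally, the lower bounds concern $\ell_1$ penalties on moments: they do not cover relaxations with support indicator variables, and they do not assert computational hardness. Indeed, for fixed $\lambda>0$, thresholding $\sum_ib_ic_i$ in the manner of [14] already approximates $x_0$ from $O(k\log n)$ measurements.

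Section 2 proves Theorems 1 and 3, and Section 3 proves Theorem 2. Each section first derives the theorems from auxiliary statements and then proves those statements.

## 2 Failure in the setting of $\mathsf{SDP}(d,\rho)$

### 2.1 Proof outline

Take $N$ of order $m/(1-\lambda)^2$. The system has many solutions on $N$ coordinates outside $S$, even within the kernel of the linear terms. We construct a measure on them under which two independent samples have overlap of order $N^{-1/2}$. The squared Frobenius norm of a moment tensor is a moment of this overlap, so the moments exhibit strong cancellation. At order $t$, their $\ell_1$ norm is at most that of a flat vector with about $\sqrt{tN}$ nonzero entries.

**Proposition 1.** *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $C_0\ge1$ with the following property. Let $N\le n-k$ be even and let $1\le m\le\delta(1-\lambda)^2N$. With probability at least $1-\varepsilon$, there is a probability measure $\nu$ on $\mathcal V\cap\{x_S=0\}$ such that, for every $t\ge1$,*
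$$a_t:=\sum_{|\alpha|=t}\Big|\int x^\alpha\,d\nu\Big|\le\Big(\frac{C_0N}{\min\{t,N\}^3}\Big)^{t/4}. \tag{2}$$

This is proved in Section 2.2. In the next two proofs we choose a small $\eta\in(0,1)$ depending on $\mu$ and $\varepsilon$, and then a sufficiently small $c\le\eta$. Constants $C$ do not depend on $\eta$ or $c$.

**Proof of Theorem 1.** Let $N$ be the largest even integer not exceeding $\min\{n-k,\eta k^2/d_*\}$. Since $d_*\le ck$, we have
$$N\ge k/2,\qquad N\ge\tfrac\eta4\min\{n,k^2/d_*\}.$$
Thus Proposition 1 applies when $c\le\delta\eta/4$.

We first bound the objective at $\nu$. Let $t_0$ be the least even integer with $t_0^3\ge16C_0\rho^4N$, so that $t_0^3\le C\rho^4N$. Put $\tau=\min\{2d,t_0\}$. For $t\le N$, (2) gives $(2\rho)^ta_t\le(t_0/t)^{3t/4}$. For $t>N$ it gives $(2\rho)^ta_t\le2^{-t}$, because $\rho\le c\sqrt{2N}$.

The inequality $(2\tau/t)^t\le e^{2\tau/e}$ implies $\sum_{t\ge1}(\tau/t)^{3t/4}\le2e^\tau$. Whether $\tau=2d$ or $\tau=t_0$, the objective at $\nu$ is therefore at most
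$$2+\sum_{t=1}^{2d}(t_0/t)^{3t/4}\le2+2e^\tau(t_0/\tau)^{3\tau/4}\le(2e)^\tau(t_0/\tau)^{3\tau/4}. \tag{3}$$

Since $\nu$ is genuine, the objective of any minimizer $L$ is also bounded by (3). Put $s=\langle x,x_0\rangle$. The coefficients of $s^\tau$ have modulus at most $(\tau\mu/\sqrt k)^\tau$, and the weights of degree $\tau$ are at least $\rho^\tau$. Hence
$$L(s^\tau)^{1/\tau}\le\frac{2e\mu\,\tau^{1/4}t_0^{3/4}}{\rho\sqrt k}\le C\Big(\frac{\tau N}{k^2}\Big)^{1/4}.$$

We claim that $\tau\le Cd_*$. This is clear if $d_*=d$. If $d_*=\rho\sqrt k$, then $t_0^3\le C\rho^4k^2/d_*=Cd_*^3$. It follows that $\tau N/k^2\le C\eta$.

Finally, $\tau$ is even and nonnegative univariate polynomials are sums of squares. Jensen's inequality therefore holds for $L$ in the form $L(s^2)\le L(s^\tau)^{2/\tau}$. We obtain $L(s^2)\le C\sqrt\eta\le\varepsilon$. ∎

**Proof of Theorem 3.** Choose $N$ as above, with $d$ in place of $d_*$. For small $c$ we have $2d\le N$ and $2d\le k/(2\mu^2)$. For $1\le t\le2d$, (2) gives $a_t\le(2C_0\eta k^2/t^4)^{t/4}$. On the other hand,
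$$\sum_{|T|=t}\prod_{i\in T}|x_{0,i}|\ge\frac{(\|x_0\|_1-t\|x_0\|_\infty)^t}{t!}\ge\Big(\frac{\sqrt k}{2\mu t}\Big)^t.$$
For small $\eta$, this is strictly larger than $a_t$. Multiply by $\omega_t$ and sum over $t$. ∎

### 2.2 Auxiliary results

#### 2.2.1 The overlap on a torus

We look for solutions on the torus
$$\mathbb T=\{z\in\mathbb R^N:z_{2j-1}^2+z_{2j}^2=2/N\text{ for }j\le N/2\}\subset\mathbb S^{N-1}.$$
Its points have uniformly small coordinates, which will control the monomials with repeated variables. Let $\sigma$ be the uniform probability measure on $\mathbb T$.

**Lemma 1.** *There are absolute constants $c_0,C>0$ with the following property. Let $r=\langle z,z'\rangle$ for independent $z,z'\sim\sigma$. For $0\le a\le1/2$, put $\mathcal K=(1-r^2)^{-ac_0N}$. Then*
$$\mathbb E\,\mathcal K\le1+4a,\qquad \mathbb E\,|r|^j\mathcal K\le(Cj/N)^{j/2}\quad(j\ge1).$$

*Proof.* The overlap is the average of $N/2$ independent copies of $\cos\phi$, with $\phi$ uniform on $[-\pi,\pi]$. Let $0\le u<1$. Hoeffding's inequality gives $\mathbb P(r\ge u)\le e^{-Nu^2/4}$.

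Since $1-\cos\phi\ge2\phi^2/\pi^2$, we also have $\mathbb Ee^{-s(1-\cos\phi)}\le s^{-1/2}$. Chernoff's bound with $s=1/(2(1-u))$ gives $\mathbb P(r\ge u)\le(2e(1-u))^{N/4}$.

Use the first bound for $u\le0.99$ and the second otherwise. For an absolute $c_0$, we get $\mathbb P(|r|\ge u)\le2(1-u^2)^{c_0N}$. Thus $V=-c_0N\log(1-r^2)$ satisfies $\mathbb P(V\ge v)\le2e^{-v}$. Both claims follow by integration, since $\mathcal K=e^{aV}$ and $r^2\le V/(c_0N)$. ∎

#### 2.2.2 Proof of Proposition 1

We use a smoothed second moment computation of Kac–Rice type. Such computations are a standard way to find zeros of random systems; see, for example, Subag [15]. Here we apply one to all the moments of the zero set.

Fix $N$ coordinates outside $S$. The entries of the $c_i$ and $A_i$ on these coordinates are independent of $b$. Since $\mathbb E\|b\|_2^2\le4m$, we have $\|b\|_2^2\le8m/\varepsilon$ with probability at least $1-\varepsilon/2$. Condition on such a $b$, and set
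$$y=b/(1-\lambda),\qquad a=\varepsilon/64,\qquad\delta=ac_0\varepsilon/9.$$
Then $m+\|y\|_2^2\le ac_0N$. Define
$$F(z)=\big((\langle c_i,z\rangle)_{i\le m},\ (\langle A_i,zz^T\rangle)_{i\le m}\big),\qquad\bar y=(0,y).$$
Every $z\in\mathbb T$ with $F(z)=\bar y$ lies in $\mathcal V$.

*A smoothed measure.* Let $\varphi_v$ be the density of $\mathcal N(0,vI_{2m})$. For $0<\theta<1$, put
$$W_\theta(z)=\varphi_{1-\theta^2}(\bar y-\theta F(z))\,/\,\varphi_1(\bar y).$$
Each $F(z)$ is a standard Gaussian vector, so $\mathbb EW_\theta(z)=1$. Corresponding coordinates of $F(z)$ and $F(z')$ have correlation $r=\langle z,z'\rangle$ in the first block and $r^2$ in the second.

For two standard Gaussians with correlation $v$, the joint density at $(s,s)$ divided by the product of the marginal densities is $(1-v^2)^{-1/2}\exp(s^2v/(1+v))$. Apply this with $(v,s)=(\theta^2r,0)$ and with $(v,s)=(\theta^2r^2,y_i)$. We obtain
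$$\mathbb E\,W_\theta(z)W_\theta(z')\le(1-r^2)^{-m}e^{\|y\|_2^2r^2}\le(1-r^2)^{-m-\|y\|_2^2}\le\mathcal K. \tag{4}$$

Write $M_\alpha=\int z^\alpha W_\theta\,d\sigma$. By (4) and Lemma 1, the total mass $M_0$ has mean $1$ and variance at most $4a$. Hence $M_0\ge1/2$ with probability at least $1-\varepsilon/4$.

*Its moments.* Let $1\le t\le N$. Each $\alpha$ of degree $t$ can be written uniquely as $2\beta+\mathbf 1_T$, where $|\beta|=h$, $|T|=j$ and $2h+j=t$. For fixed $\beta$,
$$j!\sum_{|T|=j}M_{2\beta+\mathbf 1_T}^2\le\sum_{i_1,\dots,i_j}\Big(\int z^{2\beta}z_{i_1}\cdots z_{i_j}W_\theta\,d\sigma\Big)^2=\iint z^{2\beta}z'^{\,2\beta}\,r^j\,W_\theta(z)W_\theta(z')\,d\sigma\,d\sigma.$$
On $\mathbb T$ we have $0\le z^{2\beta}\le(2/N)^h$. By Cauchy–Schwarz, (4) and Lemma 1,
$$\mathbb E\sum_{|T|=j}|M_{2\beta+\mathbf 1_T}|\le\Big(\frac2N\Big)^h\frac{N^{j/2}}{j!}\Big(\frac{Cj}N\Big)^{j/4}\le\Big(\frac2N\Big)^h\Big(\frac{C'N}{j^3}\Big)^{j/4}.$$
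Factors with exponent zero are read as $1$, and the case $j=0$ follows directly from $\mathbb EM_0=1$.

There are at most $(2eN/h)^h$ choices of $\beta$. We also have $(t/h)^h\le e^t$, $(t/j)^j\le e^t$ and $1/t\le(N/t^3)^{1/2}$. Therefore
$$\mathbb E\sum_{|\alpha|=t}|M_\alpha|\le\sum_{2h+j=t}\Big(\frac{4e}h\Big)^h\Big(\frac{C'N}{j^3}\Big)^{j/4}\le\Big(\frac{C''N}{t^3}\Big)^{t/4}.$$
By Markov's inequality, with probability at least $1-\varepsilon/4$, none of the sums $\sum_{|\alpha|=t}|M_\alpha|$ exceeds $2^{t+2}/\varepsilon$ times this bound.

For $t>N$, every probability measure on $\mathbb T$ satisfies $a_t\le4^t(2/N)^{t/2}$. Thus, with conditional probability at least $1-\varepsilon/2$, we have $M_0\ge1/2$ and the measure $\nu_\theta=W_\theta\sigma/M_0$ satisfies (2), with $C_0$ depending only on $\varepsilon$.

*Removing the smoothing.* Fix a sequence $\theta\uparrow1$. By Fatou's lemma, with conditional probability at least $1-\varepsilon/2$, the last event occurs for infinitely many of its terms. Let $\nu$ be a weak limit point of the corresponding $\nu_\theta$ on the compact set $\mathbb T$. It satisfies (2).

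For each $s>0$, $W_\theta$ tends to zero uniformly on $\{\|F(z)-\bar y\|_2>s\}$. Since $M_0\ge1/2$, the measure $\nu$ is carried by $\{F=\bar y\}$. ∎

## 3 Unique recovery in the setting of $\mathsf{SDP}(d,\rho)$

### 3.1 Proof outline

We build a dual certificate by multiplying about $d_*$ quadratic certificates. Each factor may have coefficients too large for the first level. Cauchy's estimate shows that the coefficients of the product are nevertheless small enough.

In this section, constants $C$ depend only on $\mu$ and $\lambda_0$. We assume
$$m\ge\eta^{-2}\Big(k\log n+(1-\lambda)^2\min\{n,k^2\log n/d_*\}\Big), \tag{5}$$
where the small constant $\eta$ is chosen last. By sign symmetry we may assume $x_0\ge0$. Put
$$D=2d,\qquad R=\rho\sqrt k,\qquad\Delta=x-x_0,\qquad u=x_{S^c}.$$
Vectors in $\mathbb R^S$ are extended by zero, and $\|\cdot\|$ is the operator norm. Note that $1\le d_*\le k$.

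Write $f\succeq_jg$ if $f-g$ is a sum of squares of degree at most $2j$, plus a combination of $\|x\|_2^2-1$ and the $q_i-b_i$ with multipliers of degree at most $2j-2$. For $j\le d$ this implies $L(f)\ge L(g)$ for every feasible $L$. If $f\succeq_i0$ and $g\succeq_j0$, then $fg\succeq_{i+j}0$. The parallelogram identity gives
$$4\succeq_1\|\Delta\|_2^2. \tag{6}$$

We use the representation of complete homogeneous polynomials by exponential variables (see, for example, Barvinok [16]). Let $\xi_0$ and $\xi=(\xi_i)_{i\in S}$ be independent standard exponentials, with expectation denoted by $\mathbb E_\xi$. Set
$$\ell(x)=\xi_0+\rho\langle\xi,x\rangle,\qquad\ell_0=\ell(x_0).$$
Since $\mathbb E_\xi\,\xi_i^j=j!$, the multinomial theorem gives
$$H_j(x):=\sum_{\operatorname{supp}\beta\subset S,\ |\beta|\le j}\rho^{|\beta|}x^\beta=\frac{\mathbb E_\xi\,\ell(x)^j}{j!}. \tag{7}$$
The objective value of evaluation at $x_0$ is $H_D(x_0)$. Let $\widehat{\mathbb P}$ be the law of $(\xi_0,\xi)$ reweighted in proportion to $\ell_0^{D-1}$, and let $\widehat{\mathbb E}$ be its expectation.

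**Lemma 2.** *We have $\widehat{\mathbb E}\|\xi\|_2\le C\sqrt k$, $\ \widehat{\mathbb E}\,\ell_0\le C(D+R)$ and $\widehat{\mathbb E}\,\ell_0^{-1}\le C/(D+R)$.*

The randomness of the measurements enters only through the next statement.

**Proposition 2.** *With probability at least $1-C/n$, there is a norm $\|\cdot\|_\star\ge\|\cdot\|_2$ on $\mathbb R^S$ with $\widehat{\mathbb E}\|\xi\|_\star\le C\sqrt k$ and the following property. For every $K>0$ and every $v$ with $\|v\|_\star\le K$, there are a vector $p$ and a symmetric matrix $Q$, indexed by $S^c$ and continuous in $v$, such that*
$$\langle v,\Delta\rangle+\langle p,u\rangle+u^TQu\succeq_1K\|\Delta\|_2^2, \tag{8}$$
$$\|p\|_\infty\le\frac{CK\eta}{\sqrt k},\qquad\|Q_{TT}\|\le CK\eta\,\frac{d_*+|T|}k\quad\text{for all }T\subset S^c. \tag{9}$$

Fix measurements for which this holds. By Markov's inequality, for a large enough constant $C_1$ the set
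$$\mathcal G=\big\{\|\xi\|_\star\le C_1\sqrt k,\quad(D+R)/C_1\le\ell_0\le C_1(D+R)\big\}$$
satisfies $\widehat{\mathbb P}(\mathcal G)\ge1/2$. We construct certificates only on $\mathcal G$. They must also cancel a linear term left over from the complement, which is described by
$$\bar\xi=\widehat{\mathbb E}[\xi\mathbf 1_{\mathcal G^c}]\,/\,\widehat{\mathbb P}(\mathcal G).$$
By convexity, $\|\bar\xi\|_\star\le C\sqrt k$.

**Proposition 3.** *For $(\xi_0,\xi)\in\mathcal G$ there is a polynomial*
$$P=\ell^D+\sum_{t=1}^D\ell_0^{\,t}\,\ell^{D-t}P_t(u),$$
*depending continuously on $(\xi_0,\xi)$, with the following properties. Each $P_t$ is homogeneous of degree $t$, with coefficients of modulus at most $(C\sqrt\eta\,d_*/\sqrt k)^t$. Moreover, for some $\kappa>0$ independent of $(\xi_0,\xi)$,*
$$P\succeq_d\ell_0^D-D\rho\,\ell_0^{D-1}\langle\bar\xi,\Delta\rangle+\kappa\,\ell_0^D\|\Delta\|_2^2. \tag{10}$$

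**Proof of Theorem 2.** Define
$$\mathcal P=\frac1{D!}\,\mathbb E_\xi\big[\mathbf 1_{\mathcal G}P+\mathbf 1_{\mathcal G^c}\ell^D\big].$$
By (7), the monomials of $\mathcal P$ that do not involve $u$ add up to $H_D$.

Consider a monomial $x_S^\beta u^\gamma$ with $|\gamma|=t\ge1$ and $|\beta|\le D-t$. The coefficient of $x_S^\beta$ in $\ell^{D-t}$ is nonnegative and has mean $(D-t)!\,\rho^{|\beta|}$. We also have $(D-t)!/D!\le(e/D)^t$ and $(D+R)d_*\le2DR$. The coefficient of this monomial in $\mathcal P$ therefore has modulus at most
$$\rho^{|\beta|}\Big(\frac{C\sqrt\eta\,(D+R)\,d_*}{D\sqrt k}\Big)^t\le\rho^{|\beta|+t}(2C\sqrt\eta)^t\le\rho^{|\beta|+t}$$
for small $\eta$. Consequently $\Phi(L)\ge L(\mathcal P)$ for every $L$.

On $\mathcal G^c$ we use the tangent inequality
$$\ell^D\succeq_d\ell_0^D+D\rho\,\ell_0^{D-1}\langle\xi,\Delta\rangle.$$
It holds because the difference is a nonnegative univariate polynomial in $\ell$. On $\mathcal G$ we use (10). After averaging, the linear terms cancel by the definition of $\bar\xi$. Hence there is $\kappa'>0$ such that every feasible $L$ satisfies
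$$\Phi(L)\ge H_D(x_0)+\kappa'L(\|\Delta\|_2^2).$$

Evaluation at $x_0$ is thus a minimizer, and every minimizer has $L(\|\Delta\|_2^2)=0$. Multiplying (6) by squares of monomials in $\Delta$ shows inductively that $L(\Delta^{2\gamma})=0$ for $1\le|\gamma|\le d$. By Cauchy–Schwarz, $L(\Delta^\gamma)=0$ for $1\le|\gamma|\le2d$. So $L$ is evaluation at $x_0$. ∎

### 3.2 Auxiliary results

#### 3.2.1 Proof of Lemma 2

Expanding $\ell_0^{D-1}$ shows that $\widehat{\mathbb P}$ is the following mixture. Draw $\beta$ supported on $S$, with $|\beta|\le D-1$, with probability proportional to $(\rho x_0)^\beta$. Then draw independent Gamma variables, with shape $\beta_i+1$ for $\xi_i$ and shape $D-|\beta|$ for $\xi_0$.

Lowering $\beta_i$ by $j$ shows that $\mathbb P(\beta_i\ge j)\le(\rho x_{0,i})^j\le2^{-j}$. Thus $\widehat{\mathbb E}\xi_i^2\le C$ for $i\in S$, and $\widehat{\mathbb E}\xi_0\le D$. This proves the first two bounds.

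For the third, $\widehat{\mathbb E}\ell_0^{-1}=\mathbb E_\xi\ell_0^{D-2}/\mathbb E_\xi\ell_0^{D-1}$. By (7), this ratio is at most $1/(D-1)$. Since $\ell_0^{D-2}$ and $\ell_0$ are nonnegatively correlated, it is also at most $1/\mathbb E_\xi\ell_0\le1/(\rho\|x_0\|_1)\le\mu/R$. ∎

#### 3.2.2 Proof of Proposition 2

We start from the usual least squares multipliers of compressed sensing. Write
$$q_i(x)-b_i=\langle g_i,\Delta\rangle+(1-\lambda)\Delta^TA_i\Delta,\qquad g_i=2\lambda c_i+(1-\lambda)(A_i+A_i^T)x_0.$$
The covariance of $g_i$ is
$$\Sigma=\big(4\lambda^2+2(1-\lambda)^2\big)I+2(1-\lambda)^2x_0x_0^T.$$
Its eigenvalues lie in $[1,4]$, and it is block diagonal with respect to $S$ and $S^c$.

Let $G$ be the $m\times k$ matrix with rows $(g_i)_S$. A standard Gaussian $m\times k$ matrix has least singular value at least $\sqrt m-\sqrt k-s$ with probability at least $1-2e^{-s^2/2}$ [17, Corollary 5.35]. By (5), the least singular value of $G$ is thus at least $\sqrt m/2$ with probability at least $1-1/n$. Condition on such a $G$.

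For $v\in\mathbb R^S$, let $y=G(G^TG)^{-1}v$, so that $\|y\|_2\le2\|v\|_2/\sqrt m$. For any vector $z$,
$$\operatorname{Cov}(\Delta^TA_i\Delta,\langle g_i,z\rangle)=2(1-\lambda)\langle x_0,\Delta\rangle\langle z,\Delta\rangle.$$
Gaussian regression on $G$ therefore gives
$$\sum_iy_i(q_i-b_i)=\langle v,\Delta\rangle+\langle p_v,u\rangle+B_v(\Delta)+\Delta^TZ_v\Delta, \tag{11}$$
where
$$B_v(\Delta)=2(1-\lambda)^2\langle x_0,\Delta\rangle\langle\Sigma^{-1}v,\Delta\rangle.$$
The vector $p_v$ and the symmetric matrix $Z_v$ are linear in $v$, and they are conditionally centered Gaussian. For unit vectors $v$ and $z$, the entries of $p_v$ have variance at most $16/m$, and $z^TZ_vz$ has variance at most $4(1-\lambda)^2/m$.

*The norm.* Let $\|v\|_\star$ be the least $s\ge\|v\|_2$ such that
$$\|p_v\|_\infty\le s\sqrt{\frac{\log n}m},\qquad\|(Z_v)_{TT}\|\le s(1-\lambda)\sqrt{\frac{\min\{|T|\log n,\ n\}}m}\quad\text{for all }T\subset[n].$$
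The norm of a symmetric $j\times j$ matrix is at most twice the largest modulus of its quadratic form on a $1/4$-net of the sphere, and there is such a net of size at most $9^j$ [17, Lemmas 5.2 and 5.4]. For a fixed unit $v$ and $s\ge C$, a union bound gives
$$\mathbb P(\|v\|_\star>s)\le2n^{1-s^2/32}+2\sum_{j\ge1}(9n)^jn^{-s^2j/32}+2\cdot9^ne^{-s^2n/32}\le n^{-s}.$$
Hence $\mathbb E(\|v\|_\star-C\|v\|_2)_+\le\|v\|_2/n$ for every fixed $v$. Apply Fubini's theorem, Lemma 2 and Markov's inequality. With probability at least $1-C/n$, we have both $\widehat{\mathbb E}\|\xi\|_\star\le C\sqrt k$ and $\|x_0\|_\star\le C$. The rest of the proof is deterministic.

*The certificates.* By scaling, assume $K=1$. Modulo the sphere equation, $-\langle x_0,\Delta\rangle$ equals $\|\Delta\|_2^2/2$. Therefore
$$-\langle x_0,\Delta\rangle-B_{x_0}(\Delta)\succeq_1\frac12\|\Delta\|_2^2-\frac{(1-\lambda)^2\langle x_0,\Delta\rangle^2}{2(\lambda^2+(1-\lambda)^2)}\succeq_1\frac{\lambda^2}2\|\Delta\|_2^2.$$
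Also $|B_v(\Delta)|\le2\|\Delta\|_2^2$. Apply (11) to $v'=v+10\lambda_0^{-2}x_0$, which satisfies $\|v'\|_\star\le C$. With $p=p_{v'}$ and $Z=Z_{v'}$, we get
$$\langle v,\Delta\rangle+\langle p,u\rangle+\Delta^TZ\Delta\succeq_13\|\Delta\|_2^2. \tag{12}$$
The bound on $p$ follows from (5).

If the minimum in (5) equals $n$, then $\|Z\|\le C\eta\le1$, and we take $Q=0$. Otherwise $\|Z_{TT}\|\le C\eta\sqrt{|T|d_*}/k$ for all $T$. In particular $\|Z_{SS}\|\le1$. Take
$$Q=Z_{S^cS^c}+Z_{S^cS}Z_{SS^c}.$$
Completing the square gives $\Delta^TZ\Delta\le2\|\Delta\|_2^2+u^TQu$ as quadratic forms, so (12) implies (8). Finally, $Z_{ST}$ is a submatrix of $Z_{S\cup T,S\cup T}$, and $d_*\le k$. Thus
$$\|Q_{TT}\|\le C\eta\frac{\sqrt{|T|d_*}}k+C\eta^2\frac{(k+|T|)d_*}{k^2}\le C'\eta\,\frac{d_*+|T|}k.\qquad∎$$

#### 3.2.3 Proof of Proposition 3

Put $v=\rho\xi/\ell_0$ and $\bar v=\rho\bar\xi/\ell_0$, and let $\hat\ell=\ell/\ell_0=1+\langle v,\Delta\rangle$. On $\mathcal G$,
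$$\|v\|_\star,\ \|\bar v\|_\star\le\kappa:=\frac{C_2R}{D+R}$$
for a constant $C_2$. Note that $\kappa\le C_2$ and $d\kappa\le C_2d_*$.

Let $J_0=\lceil4D\kappa\rceil$. Set $J=d$ if $d\le3J_0$, and $J=J_0$ otherwise. Put $K=d\kappa/J$. In both cases,
$$\kappa\le K\le C,\qquad J\le Cd_*,\qquad JK\le Cd_*. \tag{13}$$

*The factors.* For $h$ with $\|h\|_\star\le K$, apply Proposition 2 to $v+h$, with parameter $2K+8K^2\le CK$. With the resulting $p$ and $Q$, define
$$Y_h=(\hat\ell+\langle p,u\rangle)^2+2u^TQu,\qquad z_h=2\langle h,\Delta\rangle.$$
Expanding the square and using (8) gives
$$Y_h\succeq_11-z_h+(4K+16K^2)\|\Delta\|_2^2\succeq_11-z_h+4z_h^2+K\|\Delta\|_2^2\succeq_10. \tag{14}$$

Let $Y=Y_{d\bar v/J}$. We have the identity
$$Y^J-1-J(Y-1)=(Y-1)^2\sum_{i=0}^{J-2}(J-1-i)Y^i.$$
Together with (14), it yields
$$Y^J\succeq_J1-D\langle\bar v,\Delta\rangle+\kappa\|\Delta\|_2^2. \tag{15}$$
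If $J=d$, take $P=\ell_0^DY^J$. Then (10) holds.

*Large levels.* Suppose instead that $d>3J$. We fill the remaining degree with a power of $\hat\ell$, and compensate for it with $J$ more factors. Let $M=D-4J$, which is even and at least $J$. Let $h=Mv/(2J)$ and $z=z_h$. Then $\|h\|_\star\le K\le1/8$ and $\hat\ell=1+Jz/M$. By (6), $1/4\succeq_1z^2$.

For real $z$ with $|z|\le1/2$,
$$(1+Jz/M)^M\ge e^{J(z-z^2)},\qquad1-z+4z^2\ge e^{-z+z^2}.$$
Hence $(1+Jz/M)^M(1-z+4z^2)^J-1$ is nonnegative on $[-1/2,1/2]$.

The Markov–Lukács theorem [18, Theorem 1.21.1] states that a polynomial of degree $2j$ which is nonnegative on this interval equals $f^2+(1/4-z^2)g^2$, with $\deg f\le j$ and $\deg g\le j-1$. Combined with (14), this gives $\hat\ell^MY_h^J\succeq_{d-J}1$. Take
$$P=\ell_0^D\,\hat\ell^M\,Y_h^J\,Y^J.$$
Then $P\succeq_d\ell_0^DY^J$, and (15) again gives (10).

*The coefficients.* In both cases $P/\ell_0^D$ is homogeneous of degree $D$ in the variables $(\hat\ell,u)$, and it equals $\hat\ell^D$ at $u=0$. So $P$ has the stated form. There are at most $2J$ quadratic factors, so $P_t=0$ for $t>4J$.

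Fix $\gamma$ with $1\le|\gamma|=t\le4J$, and let $T$ be its support. Then $|T|\le t\le Cd_*$. Set $\hat\ell=1$, and let $u$ be a complex vector supported on $T$ with $|u_i|\le\zeta$. Each quadratic factor has modulus at most
$$\exp\big(2t\zeta\|p\|_\infty+2t\zeta^2\|Q_{TT}\|\big).$$
By (9) and (13), their product has modulus at most
$$\exp\Big(C\eta t\Big(\frac{\zeta d_*}{\sqrt k}+\frac{\zeta^2d_*^2}k\Big)\Big).$$
For $\zeta=\sqrt k/(d_*\sqrt\eta)$, this is at most $e^{2Ct}$. Cauchy's estimate bounds the coefficient of $u^\gamma$ in $P_t$ by $e^{2Ct}\zeta^{-t}=(e^{2C}\sqrt\eta\,d_*/\sqrt k)^t$. ∎
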